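# A short proof of the exact minimax risk at the breakdown boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Schubr recently found the limit of the minimax risk when almost half of the observations are corrupted, for Gaussian variances, exponential families and categorical batches. We give a simpler proof of the full result. Each observation is replaced by a likelihood confidence set whose diameter is essentially the overlap modulus in the answer. An observation whose set contains the truth prefers an accurate candidate to a distant one, however the two were chosen. It is therefore enough to count the sets that miss the truth. One estimator and one binomial tail bound then cover all three models, both kinds of corruption and the whole range of alphabet sizes. We also bound the two-point risk, at every sample size, between the Bayes risks of two biased coins. This gives Schubr's two-point limit and both lower bounds under independent contamination.

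## 1 Introduction

Suppose that a fraction $\epsilon=(1-\delta)/2$ of $n$ observations is corrupted, and that each observation has dimension or batch size $d$. Let $d^{-1}\log(1/\delta)\to c$ and $n\delta^2\to\tau$. The main result of Schubr [1, Theorems 4.1–4.5] is that, in three models, the minimax risk under $p$th-power loss and independent contamination tends to

$$\max\{(M(c)/2)^p,\ D^pB_p(\tau)\}.$$

Here $D$ is the diameter of the target set, $M(c)$ is the largest target gap between clean laws of Chernoff information at most $c$, and $B_p$ is a Gaussian Bayes risk. If the number of replacements is capped instead, the limit is $(M(c)/2)^p$.

**Question addressed.** The upper bound in [1] builds a separate proxy and a separate pairwise test for each model. Each test depends on two data-chosen candidates. Its error exponent must therefore survive a perturbation of those candidates, and under a cap its errors must be controlled for all candidate pairs at once. Large alphabets need a second selection procedure, with tuned rates and a union bound over triples of net points. We ask whether these steps are needed, and show that a single lemma on confidence sets replaces them all.

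**Main results.**

1. *Two-point bounds* (Theorem 2.1). A finite-sample comparison with biased coins implies [1, Theorem 2.1]. Its lower bound is a mixture identity, which replaces the trimmed likelihood regions and the likelihood expansion of [1].

2. *Global limits* (Theorems 3.1 and 3.2). We prove all of [1, Theorems 4.1–4.5], including the polynomial operation count and the sharpness of the alphabet conditions. The probability estimates for the confidence sets concern the true target alone. No bound is taken over candidates, and the size of the net plays no role.

**Relation to earlier work.** The limit formulas are Schubr's. We keep his plan of finding two candidates and then averaging or voting, his device of comparing a candidate with two rivals at once, and his extremal pairs for the lower bounds. Short candidate lists obtained by pigeonhole also appear in Steinhardt, Charikar and Valiant [3]. Voting with confidence sets is an established technique; see Gasparin and Ramdas [4] and their references. For clean data, the link between Chernoff information [5] and estimation at exponential confidence is also known [6, 7]. The contribution here is to use these tools in place of the model-specific analysis of [1].

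**Notation.** Fix $p\ge1$. Given posterior log odds $y$ for $j\in\{0,1\}$, the Bayes action under the loss $|x-j|^p$ is $\psi(y)=(1+e^{-y/(p-1)})^{-1}$. For $p=1$ read $\psi(y)=(1+\operatorname{sign}y)/2$. The Bayes risk for a fair $j$ observed through $N((2j-1)\lambda,1)$ is

$$\mathcal B_p(\lambda)=\mathbb E\,\psi(2\lambda Z)^p,\qquad Z\sim N(-\lambda,1).$$

It is continuous on $[0,\infty]$, with end values $2^{-p}$ and $0$. Put $B_p(\tau)=\mathcal B_p(\sqrt\tau)$. We call each observation, whether a point or a batch, a *row*.

## 2 The two-point limit

We compare estimation between two known laws with a coin experiment. The same comparison supplies the term $B_p(\tau)$ in Section 3.

### 2.1 Statement

For $0\le h<1$, observe $n$ independent bits, each equal to a fair label $j$ with probability $(1+h)/2$. If $V$ of them are ones, the Bayes rule is

$$g_{n,h}(V)=\psi\Big((2V-n)\log\frac{1+h}{1-h}\Big).$$

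Write $\rho_n(h)$ for its risk, so that $\rho_n(0)=2^{-p}$.

Now let $P_0,P_1$ be any two laws, with targets $v_0,v_1$ at distance $L>0$ in a normed space. The rows are iid from $(1-\epsilon)P_j+\epsilon H$, where $j$ and $H$ are unknown and $0<\epsilon<1/2$. Let $\mathcal R$ be the minimax risk under $\|\hat v-v_j\|^p$, and put

$$\delta=1-2\epsilon,\qquad \omega=1-\mathrm{TV}(P_0,P_1),\qquad w=(1-\epsilon)\omega,\qquad \Delta=\delta-w.$$

**Theorem 2.1.** *For every $n$,*

$$L^p\rho_n\Big(\frac{\Delta_+}{1-w}\Big)\le\mathcal R\le L^p\rho_n\Big(\frac{\Delta_+}{1+w}\Big).$$

*In particular, if $n\to\infty$, $\omega\to0$ and $\sqrt n\,\Delta_+\to\lambda\in[0,\infty]$, then $\mathcal R/L^p\to\mathcal B_p(\lambda)$.*

Robust two-point testing goes back to Huber [8], and the sign vote below is the one used in [1, 9]. The limit follows from the inequalities and part (b) of the next lemma.

**Lemma 2.2.** *(a) If $n$ iid bits equal $j$ with probability at least $(1+h)/2$, then $\mathbb E|g_{n,h}(V)-j|^p\le\rho_n(h)$. Hence $\rho_n$ is nonincreasing.*

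*(b) If $n\to\infty$ and $\sqrt n\,h\to\lambda\in[0,\infty]$, then $\rho_n(h)\to\mathcal B_p(\lambda)$.*

*Proof.* By symmetry the rule has risk $\rho_n(h)$ at both labels. It is monotone in $V$, which gives (a). For $0<\lambda<\infty$ and $j=0$, the central limit theorem shows that the argument of $\psi$ converges in law to $2\lambda Z$. Since $\psi$ is bounded and continuous off zero, (b) follows. The cases $\lambda=0,\infty$ follow from the monotonicity of $\rho_n$ and the continuity of $\mathcal B_p$. □

### 2.2 Upper bound by a balanced vote

If $\Delta\le0$, return the midpoint. Otherwise take densities $f_0,f_1$, and let a row vote 1 if $f_1>f_0$ and 0 if not. The two clean error probabilities $e_0,e_1$ sum to $\omega$. Under label $j$, a vote is correct with probability at least $a_j=(1-\epsilon)(1-e_j)$. Thus $a_0+a_1=1+\Delta$ and $t=|a_1-a_0|\le w$.

Suppose $a_1\ge a_0$; the other case is symmetric. Reset each vote to 0 independently with probability $t/(1+t)$. Under either label, a vote is now correct with probability at least

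$$\frac{a_0+t}{1+t}=\frac{a_1}{1+t}=\frac12\Big(1+\frac{\Delta}{1+t}\Big).$$

Return $v_0+g_{n,h}(V)(v_1-v_0)$ with $h=\Delta/(1+w)$, and apply Lemma 2.2(a). Averaging over the resets removes the randomization, by convexity of the loss.

### 2.3 Lower bound from a mixture identity

Write $P_j=\omega W+(1-\omega)F_j$ with probability laws $W,F_0,F_1$. Put $G_j=wW+(1-w)F_j$ and $h=\Delta_+/(1-w)$. Then

$$Q_j:=\frac{1+h}2G_j+\frac{1-h}2G_{1-j}\ \ge\ wW+\frac{1-w+\Delta}2F_j=(1-\epsilon)P_j.$$

So $Q_j$ is an admissible contamination of $P_j$. A sample from $Q_j$ can be simulated from the coin experiment of bias $h$, by replacing each bit $i$ with a draw from $G_i$.

Finally, any action $z$ gives a scalar action $x=\min\{1,\|z-v_0\|/L\}$ with $L|x-j|\le\|z-v_j\|$ for both $j$. Hence $\mathcal R\ge L^p\rho_n(h)$. □

## 3 Global limits

We now allow a continuum of clean laws. The upper bound on the risk depends on the model only through Lemma 3.3.

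### 3.1 Statements

Start with $n$ iid clean rows. Under *independent contamination*, each row is replaced independently with probability $\epsilon$ by a draw from an unknown law, and $\delta=1-2\epsilon>0$. Under a *cap*, a possibly randomized adversary who knows the clean law and sees the rows replaces at most $\ell<n/2$ of them, and $\delta=1-2\ell/n$. Note that $n\delta\ge1$ under a cap.

The target $v$ ranges over a compact set $\mathcal V$ of diameter $D$ in a normed space, and the loss is $\|\hat v-v\|^p$. There are three models.

**(G) Gaussian variance.** A clean row is $U+\sqrt t\,Z$, where $Z\sim N(0,I_d)$ and $U$ is independent of $Z$ with $\|U\|\le R$. The target is $t\in[a,b]$. The constants $R$ and $0\le a<b$ are fixed. The unknown law of $U$ may range over any class that includes $U=0$.

Let $I(y)=(y-1-\log y)/2$, and let $y_-\le1\le y_+$ solve $I(y)=r$. Put

$$u_r=y_+/y_-,\qquad M(r)=\min\{b-a,\ b(1-1/u_r)\},$$

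with $u_\infty=\infty$. For $u>1$, the equation $I(y)=I(uy)$ has the single solution $y=\log u/(u-1)$. So $u_r$ is the number denoted $J^{-1}(r)$ in [1].

**(E) Exponential families.** A clean row consists of $d$ independent draws from the density $\exp(\theta\cdot T-A(\theta))$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^q$, near which $A$ is finite and $\nabla^2A\succ0$. The target is a continuous function $v(\theta)$. With $\theta_s=(1-s)\theta+s\vartheta$, put

$$C(\theta,\vartheta)=\max_{0\le s\le1}\big[(1-s)A(\theta)+sA(\vartheta)-A(\theta_s)\big],\qquad M(r)=\max_{C(\theta,\vartheta)\le r}\|v(\theta)-v(\vartheta)\|.$$

**(C) Categorical laws.** A clean row consists of $d$ independent draws from an arbitrary law $P$ on $K\ge2$ symbols. The target is $P$, the distance is total variation, and $M(r)=\sqrt{1-e^{-2r}}$.

In each model $M$ is right-continuous, $M(0)=0$ and $M(\infty)=D$. In (E) this holds because $\Theta$ is compact and $C$ is continuous and vanishes only on the diagonal.

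**Theorem 3.1** (Schubr). *Let $d\to\infty$ and $d^{-1}\log(1/\delta)\to c\in[0,\infty]$ in any of the three models.*

*(i) Under independent contamination, assume $n\to\infty$, $\delta\to0$ and $n\delta^2\to\tau\in[0,\infty]$. In (C) assume $K=o(nd)$. Then the minimax risk tends to $\max\{(M(c)/2)^p,\ D^pB_p(\tau)\}$.*

*(ii) Under a cap, assume $K=o(dn\delta)$ in (C). Then the minimax risk tends to $(M(c)/2)^p$.*

*A finite search over a net attains both limits. In (C) with $K=o(d)$, they are attained in $O(nd+n^2K)$ operations.*

**Theorem 3.2** (Schubr). *In (C) the minimax risk is at least $84^{-p}\min\{1,(K/N)^{p/2}\}$, where $N=nd$ under independent contamination and $N=dn\delta$ under a cap. So the conditions on $K$ are necessary in (i) when $c=0$ and $\tau=\infty$, and in (ii) when $c=0$.*

The batch model (C) is due to Qiao and Valiant [10]. Peng and Neykov [2] found the near-breakdown rate for Gaussian means up to constants. Our lower bounds under a cap follow [1], and use maximal coupling and posterior symmetrization as in [2].

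### 3.2 Lower bounds

**Label term.** Apply Theorem 2.1 to two clean row laws whose targets are at distance $D$. Since $\Delta_+/(1-w)\le\delta$, the independent risk is at least $D^p\rho_n(\delta)$, which tends to $D^pB_p(\tau)$.

**Overlap term.** We may assume $M(c)>0$, so $c>0$. Let $f\ne f'$ be densities in a regular exponential family. Their Chernoff information is $C=-\min_{0\le s\le1}\log\int f^{1-s}f'^s$. At the minimizing $s$, which is interior, let $P_*$ have density $e^Cf^{1-s}f'^s$.

Stationarity says that $\log(f'/f)$ has mean zero under $P_*$. Hence $P_*$ has relative entropy $C$ with respect to both laws. Also, the log likelihood ratio $\Lambda$ of $d$ draws satisfies $\mathbb E_*|\Lambda|=O(\sqrt d)$. By Jensen's inequality, the overlap of the two row laws obeys Chernoff's estimate

$$\omega=e^{-dC}\,\mathbb E_*\min\{e^{-s\Lambda},e^{(1-s)\Lambda}\}\ge e^{-dC-O(\sqrt d)}.$$

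Thus $C<c$ implies $\omega/\delta\to\infty$. In each model, pairs with $C<c$ have target gaps $L$ arbitrarily close to $M(c)$:

- In (G), take $U=0$ and variances $0<t<b$. Then $P_*=N(0,t_*)$ and $C=I(t_*/t)=I(t_*/b)$, so $b/t=u_C$. Let $t\downarrow\max\{a,b/u_c\}$.
- In (E), take a pair attaining $M(c)$ and move one endpoint slightly toward the other. This lowers the chord of the strictly convex function $A$, so it strictly lowers $C$.
- In (C), take Bernoulli laws with means $(1\pm L)/2$. They have $C=-\frac12\log(1-L^2)$.

Fix such a pair. Under independent contamination $\Delta\le0$ eventually, and Theorem 2.1 gives risk at least $(L/2)^p$.

Under a cap, couple the two clean samples maximally, row by row. The number of agreements is binomial with mean $n\omega\gg n\delta\ge1$. So with probability $1-o(1)$ the samples differ in at most $2\ell$ rows, and then some sequence is within $\ell$ replacements of both. Either adversary can draw the other sample from its conditional law and output that common sequence when it exists. The two losses then sum to at least $2(L/2)^p$.

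Letting $L\to M(c)$ proves the lower bounds in Theorem 3.1.

### 3.3 Confidence sets

We write the norm as the maximum of a finite family of seminorms $|\cdot|_S$, $S\in\mathcal S$. In (G) and (E) the family is the norm alone, and the subscript $S$ can be ignored. In (C), $S$ ranges over the $2^K$ sets of symbols, and $|P-P'|_S=|P(S)-P'(S)|$.

**Lemma 3.3.** *Fix $r\in[0,\infty)$ and $\eta>0$. There is $\gamma>0$ such that, for all large $d$, we can assign to each row $x$ and each $S$ a set $\Gamma^r_S(x)\subset\mathcal V$ of $|\cdot|_S$-diameter at most $M(r)+\eta$, with*

$$\mathbb P\{v\notin\Gamma^r_S(X)\}\le e^{-d(r+\gamma)}$$

*whenever $X$ is a clean row with target $v$.*

*Proof.* For each $r>0$ we construct sets of diameter at most $M(r)+o(1)$ that miss $v$ with probability at most $e^{-dr+o(d)}$, uniformly. Since $M$ is right-continuous, using a slightly larger $r$ then gives the lemma.

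(G) Take all $t\in[a,b]$ with

$$\sqrt{dty_-}-R\le\|x\|\le\sqrt{dty_+}+R.$$

A miss forces $I(\|Z\|^2/d)>r$, which has probability at most $2e^{-dr}$ by the chi-square Chernoff bound. If $t<t'$ both qualify, then $t'/u_r\le t+O(d^{-1/2})$. Hence $t'-t\le b(1-1/u_r)+o(1)$, and also $t'-t\le b-a$.

(E) Let $f_\theta$ be the density of a whole row, and put $f^*=\max_{\theta\in\Theta}f_\theta$. Take all $v(\theta)$ with $f_\theta(x)\ge e^{-dr}f^*(x)$. If $\theta$ and $\vartheta$ both qualify, then at the maximizing $s$ in the definition of $C$,

$$e^{-dr}f^*\le f_\theta^{1-s}f_\vartheta^s=e^{-dC(\theta,\vartheta)}f_{\theta_s}\le e^{-dC(\theta,\vartheta)}f^*.$$

So $C(\theta,\vartheta)\le r$, and the diameter is at most $M(r)$.

The miss probability is at most $e^{-dr}\int f^*$. To bound this integral, which is Shtarkov's [11], cover $\Theta$ by $O(d^q)$ cubes of side $1/d$. On each cube $dA$ varies by $O(1)$, and the linear function $\theta\cdot\sum_iT(x_i)$ is largest at a vertex. So $f^*$ is at most a constant times the sum of the vertex densities, and $\int f^*=O(d^q)$.

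(C) Let $y$ be the frequency of $S$ in the row, and let $\mathrm{kl}$ denote binary relative entropy. Take all $P$ with $\mathrm{kl}(y,P(S))\le r$. The binomial Chernoff bound gives miss probability at most $2e^{-dr}$. Suppose $P$ and $P'$ both qualify, and put $L=P(S)-P'(S)$. Averaging the pairs $(y,P(S))$ and $(1-y,1-P'(S))$, joint convexity gives

$$r\ge\mathrm{kl}\Big(\frac12,\frac{1+L}2\Big)=-\frac12\log(1-L^2).$$

Thus $|L|\le M(r)$. □

Write $\mathrm{dist}_S$ for distance in $|\cdot|_S$, the empty set being at distance $\infty$. An upper bound on $\mathrm{dist}_S(z,\Gamma_S^r(x))$ is a closed condition on $\|x\|$, on $\sum_iT(x_i)$ or on the histogram. The estimator below is therefore measurable.

We need one counting bound. Suppose that, for each $S$, the set of a clean row misses $v$ with probability at most $\beta$. The inequality $\binom ki\le(ek/i)^i$ at $i=\lceil sk\rceil$ gives

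$$\mathbb P\{\text{for some }S,\text{ at least }sk\text{ of }k\text{ clean rows miss}\}\le|\mathcal S|\,(e\beta/s)^{sk}.\tag{1}$$

### 3.4 The estimator and its risk

Fix $0<\eta<1/2$ and a finite $\eta$-net $\mathcal N\subset\mathcal V$. Use Lemma 3.3 at $r=0$ and, if $c<\infty$, at $r=c$, with a common $\gamma$. Under independent contamination, the first $k=\lceil\eta n\rceil$ rows form the *pilot* and the others are the *voters*. Under a cap, $k=n$ and every row plays both roles.

**Two candidates.** A row $x$ *supports $z$ in $S$* if $\mathrm{dist}_S(z,\Gamma^0_S(x))\le\eta$. Since $M(0)=0$, two points supported in $S$ by one row are within $3\eta$ in $|\cdot|_S$. Call $z\in\mathcal N$ *popular* if, for all $S$ and $S'$, more than $k/3$ pilot rows support $z$ in both.

No three popular points have all their mutual distances above $3\eta$. Indeed, choose for each of the three pairs a seminorm attaining its distance, and apply the definition to each point with its two seminorms. This would give three disjoint sets, each with more than $k/3$ pilot rows.

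So we can greedily choose $z_0,z_1\in\mathcal N$, possibly equal, such that every popular point is within $3\eta$ of one of them. We claim that, with probability $1-o(1)$,

$$\|z_j-v\|\le4\eta\quad\text{for some }j\in\{0,1\}.\tag{2}$$

Here and below, error terms are uniform over clean laws and corruptions.

At least $2k/5$ pilot rows are untouched, surely under a cap and with probability $1-o(1)$ otherwise. By (1), for every $S$ fewer than $k/30$ of the original pilot rows have $v\notin\Gamma^0_S$, except with probability

$$|\mathcal S|\,(30e^{1-\gamma d})^{k/30}.$$

This tends to zero because $\log|\mathcal S|=o(kd)$. As $2/5-2/30=1/3$, any net point within $\eta$ of $v$ is then popular. This proves (2).

The output will lie on the segment $[z_0,z_1]$, so its error is always at most $D$. Events of probability $o(1)$ can therefore be ignored.

**Near candidates.** If $\|z_0-z_1\|\le M(c)+9\eta$, return the midpoint. On (2), the error is at most $M(c)/2+9\eta$. When $c=\infty$ this is the only case.

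**Far candidates.** Otherwise choose $S$ with $|z_0-z_1|_S=\|z_0-z_1\|$. A voter $x$ votes 1 if $\mathrm{dist}_S(z_1,\Gamma^c_S(x))\le4\eta$, and 0 if not. On (2),

$$\text{every row with }v\in\Gamma^c_S(x)\text{ votes }j.\tag{3}$$

For $j=1$ this is immediate. For $j=0$, a vote of 1 would give $|z_0-z_1|_S\le4\eta+(M(c)+\eta)+4\eta$, a contradiction. A clean row has $v\notin\Gamma^c_S$ with probability at most

$$\beta=e^{-d(c+\gamma)}=\delta\,e^{-\gamma d+o(d)}.$$

*Under a cap*, return the candidate with more votes. By (1), for every $S$ fewer than $n\delta/2$ of the original rows miss, except with probability

$$|\mathcal S|\,(2e\beta/\delta)^{n\delta/2}=|\mathcal S|\,e^{-(\gamma/2+o(1))dn\delta}.$$

This tends to zero because $\log|\mathcal S|=o(dn\delta)$. By (3), there are then fewer than $\ell+n\delta/2=n/2$ wrong votes, and the error is at most $4\eta$.

*Under independent contamination*, put $h=\delta-2\beta$, let $V$ count the votes for 1, and return

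$$z_0+g_{n-k,h}(V)(z_1-z_0).$$

Given a pilot satisfying (2), the votes are iid. By (3), they equal $j$ with probability at least $(1-\epsilon)(1-\beta)\ge(1+h)/2$. By Lemma 2.2, the conditional $L^p$ norm of the error is at most

$$D\rho_{n-k}(h)^{1/p}+4\eta\ \longrightarrow\ D\,B_p((1-\eta)\tau)^{1/p}+4\eta.$$

**Conclusion.** The pilot alone decides between the near and far cases. So under independent contamination the worst-case risk $\mathcal R_\eta$ of this estimator satisfies

$$\limsup\mathcal R_\eta^{1/p}\le\max\big\{M(c)/2,\ D\,B_p((1-\eta)\tau)^{1/p}\big\}+9\eta.$$

Under a cap, the same bound holds without the second entry of the maximum. Letting $\eta\downarrow0$ proves both limits in Theorem 3.1. A diagonal choice of $\eta$ gives one sequence of estimators attaining them. □

### 3.5 Computation and alphabet thresholds

**The operation count.** Let $K=o(d)$ in (C). In the pilot only, use the norm as the sole seminorm, and let $\Gamma^0(x)$ consist of the laws within $\eta/2$ of the histogram of $x$. By Hoeffding's inequality, this set misses with probability at most $2^Ke^{-d\eta^2/2}$, which is eventually at most $e^{-d\eta^2/4}$.

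Replace $\mathcal N$ by the list of pilot histograms. The proof of (2) needs only one listed point within $\eta$ of $v$. On the event used there, an untouched row supplies one. A row now supports $z$ exactly when its histogram is within $3\eta/2$ of $z$, so $n^2$ distances determine $z_0$ and $z_1$.

For the vote, take $S=\{i:z_1(i)>z_0(i)\}$. A row's vote needs one evaluation of $\mathrm{kl}(y,\cdot)$, at the point of $[z_1(S)-4\eta,\ z_1(S)+4\eta]$ nearest to $y$. The total is $O(nd+n^2K)$ arithmetic operations and evaluations of $\exp$ and $\log$, for every $\eta$. □

**Proof of Theorem 3.2.** We follow [1], starting with Assouad's construction [12]. Put $\kappa=\lfloor K/2\rfloor$ and $h=\frac13\min\{1,\sqrt{\kappa/N}\}$. For uniform $\sigma\in\{\pm1\}^\kappa$, let $P=P_\sigma$ give masses $(1\pm h\sigma_i)/(2\kappa)$ to the $i$th pair of symbols.

Two laws differing in one sign have $N$-sample relative entropy at most $3Nh^2/\kappa\le1/3$. By Pinsker's inequality, any estimator from $N$ clean draws gets each sign wrong with probability at least $1/4$. Each differing sign adds $h/\kappa$ to the distance between members of the family, and projecting onto the family at most doubles the error. Hence

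$$\mathbb E\,\mathrm{TV}(\hat P,P)\ge h/8\tag{4}$$

for every randomized estimator based on $N$ clean draws. This covers independent contamination, where the contaminating law may equal the clean one.

Under a cap we use the symmetrization of [2]. Leave the first $n\delta$ rows alone, and draw $P'$ from the posterior given those rows. Split the others into two blocks of size $\ell$, and resample one block, chosen at random, from $P'$. The joint law of $P$, $P'$ and the data is symmetric in $P$ and $P'$. Therefore

$$2\,\mathbb E\,\mathrm{TV}(\hat P,P)\ge\mathbb E\,\mathrm{TV}(P',P)\ge h/8,$$

by (4) applied to $P'$. Jensen's inequality and $\kappa\ge K/3$ give the stated bound. □

## 4 Verification and literature

No result of [1] or [2] is used as an input, and no step rests on numerical evidence. Beyond the central limit theorem and textbook facts on convexity and relative entropy, the proofs use Hoeffding's inequality and the two Chernoff tail bounds stated in the proof of Lemma 3.3.

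The argument in [1] is the only other proof of these limits known to us. That paper also treats ties and second-order windows, binary corruptions under a cap, shrinking categorical risk and adaptation (its Sections 2.4–2.5, 3, 5 and 6). Those are separate results, and we do not reprove them.
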